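\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\bd}{\bar{\partial}}

\begin{document}

\title{Query complexity of random graphical games at large degree: local and global interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Belief propagation on a two-strategy graphical game of degree $K$ reads all $2^K$ entries of every payoff table. We determine how much of this reading can be avoided when payoffs are independent and uniform, the graph is random regular, and $K$ is a large constant. In the ensemble with a hidden solution, $[2/(1+2\epsilon-\epsilon^2)]^{K+o(K)}$ queries per player are necessary and sufficient to find a pure $\epsilon$-Nash equilibrium, so the exponent of the possible saving is the annealed entropy. An exact equilibrium requires a fraction $1-o(1)$ of all the entries. For random payoffs coupled to the magnetization, we find the exponent needed to satisfy almost all players as a function of the global field. The lower bounds hold for all adaptive randomized algorithms. The upper bounds count only queries and use exhaustive search.
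\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Economists, computer scientists and physicists share an interest in large populations of agents who react to a few neighbors. Graphical games \cite{KLS} describe such a population by one payoff table for each agent. Even so, an agent with $K$ neighbors faces $2^K$ situations, and learning her payoff in one of them may take an experiment or a simulation. It is natural to ask how much of a game one must know before an equilibrium can be found.

Deciding whether a graphical game has a pure Nash equilibrium is NP-complete \cite{GGS}, but this says little about typical instances. Ramezanpour, Realpe-Gomez and Zecchina \cite{RRZ} studied such instances with the cavity method. They considered random payoffs, random payoffs with a hidden solution, and games with a global interaction. They bounded the number of equilibria by the annealed entropy $s^{annealed}$, and found equilibria at small degree by reinforced belief propagation (BP). The BP equations involve every entry of every table.

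Here we show how far this requirement can be lowered on random regular graphs of large degree. In the ensemble with a hidden solution, the optimal number of queries per player for finding a pure $\epsilon$-Nash equilibrium is
\begin{equation}\label{law}
2^K\, e^{-K s^{annealed}+o(K)}.
\end{equation}
Thus the annealed entropy, which served in Ref.~\cite{RRZ} as an upper bound on a count, is the exact exponent of what an algorithm can save. For exact equilibria this entropy vanishes, and we prove that not even a constant fraction of the entries can be left unread. For random payoffs with a global field $h$, the exponent needed to satisfy almost all players stays at $\ln 2$ up to $h=1/4$ and then decreases to zero at $h=1/2$.

The lower bounds need no complexity assumption, and the algorithms need not be local or stable. They are therefore also bounds on running time. The algorithms that match them take time exponential in the number of players.

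Section \ref{S2} reviews earlier work and fixes the model. The results on local and global games are stated in sections \ref{S3} and \ref{S4}, and summarized in section \ref{S5}. Appendix \ref{proofs} contains the proofs.

\section{Related works and definitions}\label{S2}

The existence of pure equilibria in random graphical games was studied in Ref.~\cite{DDM}. At bounded degree there are typically none, which motivates hiding one. Pure $\epsilon$-equilibria are known to exist when the graph has logarithmic expansion \cite{PT}.

Payoff queries to graphical games were considered in Ref.~\cite{FGGS}, where a game of bounded degree is learned completely. Exponential lower bounds on communication or queries are known for games with many players, for pure \cite{HM}, approximate mixed \cite{B,CCT} and approximate pure equilibria \cite{GK}. These are worst-case results in which everybody interacts with everybody. On sparse graphs there are lower bounds against distributed algorithms for games \cite{HSCS}, and against local and low-degree algorithms for random satisfiability \cite{BH}. Closest in spirit to our problem is the search for a clique in a random graph with few probes \cite{FGNRT}, where adaptivity helps and the bounds obtained for adaptive algorithms do not match. We know of no earlier query lower bound exponential in $K$ for the ensembles of Ref.~\cite{RRZ}.

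Several ideas in the proofs come from other problems. Our counting bound is a version of the principle that sampling coordinates preserves the entropy rate \cite{NZ,V}. Boosting a weak second moment bound by concentration goes back to Ref.~\cite{Fr}, and weighting solutions in a second moment to Ref.~\cite{AP}. Random sets are known to support distributions with limited independence \cite{AH}, and such distributions were combined with expansion in Ref.~\cite{BGMT}. For comparisons of planted and random ensembles see Refs.~\cite{AC,KZ}.

There are $N$ players on a uniformly random $K$-regular graph $\mathcal G$. Player $i$ has neighbors $\partial i$, strategy $\sigma_i\in\{-1,+1\}$ and payoff $M_i(\sigma_i|\sigma_{\partial i})$. She is \emph{satisfied} at tolerance $\epsilon\in[0,1)$ if
\begin{equation}
M_i(\sigma_i|\sigma_{\partial i})\ge M_i(-\sigma_i|\sigma_{\partial i})-\epsilon ,
\end{equation}
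and $I_i$ is the indicator of this condition. A profile $\us$ satisfying everybody is an $\epsilon$-Nash equilibrium.

We use two ensembles from Ref.~\cite{RRZ}. With \emph{random payoffs}, all payoffs are independent and uniform in $[0,1]$. A given profile then satisfies each player with probability $p$, where
\begin{equation}
p=\frac{1+2\epsilon-\epsilon^2}{2},\qquad s^{annealed}=\ln 2+\ln p .
\end{equation}
To add a \emph{hidden solution}, we draw a uniform profile $\us^*$ and, where necessary, swap $M_i(+1|\sigma^*_{\partial i})$ and $M_i(-1|\sigma^*_{\partial i})$ so that $\sigma_i^*$ is the best response.

An \emph{entry} is a pair $(i,\tau)$ with $\tau\in\{-1,+1\}^{\partial i}$. A query to it returns both $M_i(+1|\tau)$ and $M_i(-1|\tau)$. There are $N2^K$ entries, and a profile \emph{uses} the $N$ entries $(i,\sigma_{\partial i})$. An algorithm knows $\mathcal G$, may randomize, may choose each query from the previous answers, and outputs a profile. It has \emph{cost} $Q$ if it makes at most $QN$ queries, divided among the players in any way. Observing everyone's payoff in one round of play takes at most $N$ queries, so a lower bound on $Q$ also bounds the number of such rounds.

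We take $N\to\infty$ at fixed $K$, and ``with high probability'' refers to this limit. ``For large $K$'' means for all $K$ above a constant that depends only on the fixed parameters of the statement. We write $H(x)=-x\ln x-(1-x)\ln(1-x)$.

\section{Local graphical games}\label{S3}

We first describe what can be reached at a given cost if a small fraction of the players may be neglected. Then we ask that every player be satisfied.

\subsection{Random payoffs}

Fix a partition of the unit square into finitely many measurable cells $c$ of areas $\mu(c)>0$. The \emph{type} $\nu(s,c)$ of a profile is the fraction of players who play $s$ and use an entry whose pair of payoffs lies in $c$. The type determines the magnetization. With suitable cells it also determines the number of satisfied players and, to any fixed accuracy, the average payoff. For a distribution $\nu$ with strategy marginal $\nu(s)$, put
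\begin{equation}
J(\nu)=\sum_{s,c}\nu(s,c)\ln\frac{\nu(s,c)}{\nu(s)\mu(c)},\qquad \rho(\nu)=\nu(+1).
\end{equation}
The annealed entropy of profiles of type $\nu$ is $H(\rho)-J$.

\textbf{Theorem (1)}: Fix the cells, $0\le q\le\ln2$ and $\delta>0$. With random payoffs and for large $K$:

(a) Every algorithm of cost $e^{qK}$ outputs, with high probability, a profile whose type obeys $J\le\min\{q,H(\rho)\}+\delta$.

(b) If a fixed distribution $\nu$ obeys $J\le\min\{q,H(\rho)\}$, some non-adaptive algorithm of cost $e^{qK}$ outputs, with high probability, a profile whose type is within $\ell_1$ distance $\delta$ of $\nu$.

When $q<\ln 2$, both statements also hold with a hidden solution.

For example, the exponent of the cost of leaving only a fraction $\gamma\in(0,1-p)$ of the players unsatisfied is
\begin{equation}
\gamma\ln\frac{\gamma}{1-p}+(1-\gamma)\ln\frac{1-\gamma}{p}.
\end{equation}

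The mechanism is as follows. If we freeze all but a fraction $x$ of the players, about $2^{xK}$ queries per player let us evaluate $2^{xN}$ profiles. These behave like the independent levels of a random energy model \cite{D}. An adaptive algorithm might hope to do better by moving its queries toward promising profiles. However, once it has read a small fraction of the entries used by its eventual output, that output already lies in a list of about $e^{qN}$ profiles. The remaining entries of each profile on the list are still independent and uniform.

\subsection{Random payoffs with hidden solutions}

With a hidden solution an equilibrium always exists, so we can require that nobody is left unsatisfied. Define
\begin{equation}
q_\epsilon=\ln\frac{2}{1+2\epsilon-\epsilon^2}=\ln2-s^{annealed}.
\end{equation}

\textbf{Theorem (2)}: Fix $0\le\epsilon<1$ and $q\ge0$. With a hidden solution and for large $K$:

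(a) If $q<q_\epsilon$, every algorithm of cost $e^{qK}$ fails with high probability to output an $\epsilon$-Nash equilibrium.

(b) If $q>q_\epsilon$, an algorithm of cost $e^{qK}$, with two rounds of queries, outputs one with high probability.

This is Eq.~(\ref{law}). Part (b) does not follow from Theorem (1). At fixed $K$ a positive density of small regions have very restrictive tables, and without a hidden solution they destroy all equilibria \cite{RRZ}. Our algorithm locates the exceptional tables in the first round and reads them fully in the second. We then prove that the entries read contain an equilibrium which agrees with $\us^*$ around these tables.

\subsection{Exact equilibria}

At $\epsilon=0$, Theorem (2) still allows a saving that is polynomial in $K$. The next result excludes even a constant factor.

\textbf{Theorem (3)}: Fix $0<\gamma<1$. With a hidden solution and for large $K$, every algorithm that makes at most $(1-\gamma)N2^K$ queries fails with high probability to output an exact pure Nash equilibrium.

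The statement covers all equilibria, including any that are far from the hidden one. Reading the whole game, as BP does, is therefore asymptotically optimal for exact equilibria.

\section{Global graphical games}\label{S4}

Following Ref.~\cite{RRZ}, we now let
\begin{equation}
M_i=M_i^{local}(\sigma_i|\sigma_{\partial i})+h\sigma_i m,\qquad m=\frac1N\sum_j\sigma_j .
\end{equation}
The field $h$ is fixed and known, and queries are made to the local payoffs. These are random, with no hidden solution, and we set $\epsilon=0$. Write $D_i=M_i^{local}(+1|\sigma_{\partial i})-M_i^{local}(-1|\sigma_{\partial i})$. Taking into account her own effect on $m$, player $i$ is satisfied when
\begin{equation}\label{glob}
\sigma_i(D_i+2hm)\ge 2h/N .
\end{equation}

It was observed in Ref.~\cite{RRZ} that the annealed entropy is at most zero, and that above $h\approx0.25$ it vanishes at nontrivial magnetizations $\pm m_0$ as well as at $m=0$. For $1/4<h<1/2$ one has $m_0=(4h-1)/(4h^2)$. These states have the same annealed entropy, but the polarized ones are exponentially cheaper to find. Define
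\begin{equation}
q^*(h)=\begin{cases}
\ln2, & h\le 1/4;\\[2pt]
H\!\left(\dfrac{(1-2h)^2}{8h^2}\right), & 1/4<h<1/2;\\[6pt]
0, & h\ge1/2 .
\end{cases}
\end{equation}

\textbf{Theorem (4)}: In the global game above:

(a) If $0\le q<q^*(h)$, there is $\gamma>0$ such that, for large $K$, every algorithm of cost $e^{qK}$ leaves more than $\gamma N$ players unsatisfied with high probability.

(b) For every $\gamma>0$ and large $K$, an algorithm of cost $e^{q^*(h)K}$ leaves at most $\gamma N$ players unsatisfied with high probability.

\section{Conclusion}\label{S5}

We obtained matching bounds on the number of payoffs that must be read to solve random graphical games on random regular graphs of large degree.
(i) With a hidden solution, an $\epsilon$-Nash equilibrium costs $2^Ke^{-Ks^{annealed}+o(K)}$ queries per player, and two rounds of queries reach the optimal exponent.
(ii) In the same ensemble an exact equilibrium requires almost every entry.
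(iii) With random payoffs, a global interaction lowers the exponent for satisfying almost all players precisely when $h>1/4$.

These results concern large $K$ and do not conflict with the success of reinforced BP at $K=3$. We have not determined the factor $e^{o(K)}$ for $\epsilon>0$, nor whether the upper bounds can be reached in time polynomial in $N$.

\appendix

\section{Proofs of Theorems (1) to (4)}\label{proofs}

We write $o_K(1)$ for a quantity that vanishes when $N\to\infty$ and then $K\to\infty$. Integer rounding of set sizes is omitted. Put $\bd i=\partial i\cup\{i\}$, and let $\partial S$ and $\bd S$ be the unions of $\partial i$ and $\bd i$ over $i\in S$.

We use the following standard facts.
\begin{itemize}
\item \emph{Shearer's inequality} \cite{CGFS}. If each coordinate of a random vector lies in at least $d$ of some given sets, the entropy of the vector is at most $1/d$ times the sum of the entropies of its restrictions to these sets.
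\item \emph{Finner's inequality} \cite{Fi}. If $F_i\ge0$ are functions of independent variables, and each variable enters at most $d$ of them, then $\E\prod_iF_i\le\prod_i(\E F_i^d)^{1/d}$.
\item \emph{Bounded differences} \cite{M}. If changing the $j$th of some independent variables changes $X$ by at most $c_j$, each tail of $X-\E X$ beyond $y$ has probability at most $\exp(-2y^2/\sum_jc_j^2)$.
\item \emph{Local lemma} \cite{AS}. Events of probability at most $w$, each independent of the collection of all but $d$ of the others, can be avoided simultaneously if $ew(d+1)\le1$.
\item \emph{Types} \cite{CT}. With random payoffs, a fixed profile has a given attainable type $\nu$ with probability $e^{-NJ(\nu)+O(\ln N)}$. There are polynomially many types.
\end{itemize}

\textbf{On the graph}: For large $K$, with high probability:
\begin{itemize}
\item[(G1)] Every set $S$ of $zN$ players obeys $\sum_v(|\partial v\cap S|-Kz)^2\le4KzN$.
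\item[(G2)] Any two players have at most two common neighbors.
\item[(G3)] Every set with $|S|\le N/K^3$ obeys $|\bd S|\ge(K+1-2\sqrt K)|S|$.
\end{itemize}
Property (G1) follows from Friedman's theorem that all nontrivial adjacency eigenvalues have modulus at most $2\sqrt{K-1}+o(1)$ \cite{F}. Property (G2) holds because a fixed graph with more edges than vertices, here $K_{2,3}$, is absent with high probability \cite{W}.

For (G3) it suffices to use the configuration model, which gives a simple graph with probability bounded away from zero \cite{W}. Let $|S|=s=zN$ with $z\le K^{-3}$, and pair the half-edges of $S$ one at a time. Call a pairing wasted if it ends in $S$ or at a vertex reached before. Each pairing is wasted with conditional probability at most $2Kz$. If $w$ pairings are wasted, then $|\bd S|\ge(K+1)s-2w$. The probability that some set of size $s$ has $w\ge s\sqrt K$ is at most
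\[
(e/z)^s\,(2eK^{3/2}z)^{s\sqrt K}\le(e/z)^s(6\sqrt z)^{s\sqrt K}\le z^s .
\]
The sum over $s$ tends to zero. From now on we fix a graph with these three properties.

\textbf{On the queries}: For lower bounds we fix the coins of the algorithm and assume that it never repeats a query. We also make it finish by reading the entries used by its output. This adds at most one to $Q$, and the answers then determine the type of the output. Let $n_t(\us)$ be the number of entries used by $\us$ among the first $t$ queries, and let $n(\us)$ be its final value.

Let $P$ be the law with a hidden solution. Let $P_0$ be the law with random payoffs and an independent uniform $\us^*$. The joint law of $\us^*$ and the first $t$ answers under $P$ has density $L_t(\us^*)$ with respect to $P_0$, where
\begin{equation}\label{L}
L_t(\us)=\prod_{i:\ (i,\sigma_{\partial i})\text{ read by time }t}2\cdot\mathbf 1[\sigma_i\text{ is the best response to }\sigma_{\partial i}].
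\end{equation}

Put $\eta=K^{-1/4}$ and $k_0=2\eta N$. We claim that for $q\le\ln 2$ and any set $\mathcal A$ of at most $QN$ entries, where $Q=e^{qK}+1$,
\begin{equation}\label{list}
\#\{\us:\ \us\text{ uses at least }k_0\text{ entries of }\mathcal A\}\le e^{N(q+o_K(1))}.
\end{equation}

At most $\eta N$ players have more than $Q/\eta$ entries in $\mathcal A$. Hence each profile counted uses entries of $\mathcal A$ on some set $S$ of $\eta N$ players who have at most $Q/\eta$ each. There are at most $e^{NH(\eta)}$ choices of $S$. Fix one. By (G1), all but $4N/(\eta^3K)=4\eta N$ players belong to at least $(1-\eta)\eta K$ of the sets $\partial i$, $i\in S$. Apply Shearer's inequality to their strategies in a uniformly chosen profile associated with $S$. The logarithm of the number of such profiles is at most
\[
4\eta N\ln2+\frac{\eta N\ln(Q/\eta)}{(1-\eta)\eta K}=N(q+o_K(1)),
\]
which proves (\ref{list}).

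We can now compare the two ensembles. Up to and including the query at which $n_t(\us^*)$ reaches $k_0$, the density (\ref{L}) is at most $2^{k_0}$. Under $P_0$ the queries are independent of $\us^*$. So for an algorithm of cost $e^{qK}$ and any event $\mathcal E$ determined by the answers,
\begin{equation}\label{transfer}
P(\mathcal E)\le2^{k_0}\big[P_0(\mathcal E)+P_0(n(\us^*)\ge k_0)\big]
\le e^{No_K(1)}\big[P_0(\mathcal E)+e^{-N(\ln2-q)}\big].
\end{equation}

\textbf{On Theorem (1)}: We prove both parts under $P_0$, with failure probability at most $e^{-c_0N}$ for some $c_0>0$ independent of $K$. The statements for a hidden solution then follow from (\ref{transfer}). Let $\mu_0$ be the smallest cell area. Conditioning on the cells of $a$ of the entries used by a profile multiplies the probability of any type by at most $\mu_0^{-a}$.

(a) A union bound over profiles and types shows that all profiles obey $J\le H(\rho)+\delta$, except with probability $e^{-\delta N+o(N)}$.

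Next, condition on the first $t$ answers. The unread entries are still independent and uniform. A profile with $n_t(\us)=k_0$ therefore has $J>q+\delta$ with conditional probability at most $\mu_0^{-k_0}e^{-N(q+\delta)+o(N)}$. By (\ref{list}) there are at most $e^{N(q+o_K(1))}$ such profiles. For the output, $n_t$ grows from $0$ to $N$ in unit steps, so it equals $k_0$ at some $t\le N2^K$. Summing over $t$, the output has $J>q+\delta$ with probability at most $e^{-N(\delta-o_K(1))}$.

(b) If $J(\nu)=0$, output any fixed profile with a fraction $\rho$ of plus strategies and apply bounded differences. Otherwise move $\nu$ slightly toward $\nu(s)\mu(c)$. By convexity, and after decreasing $\delta$, we may assume $J<\min\{q,H(\rho)\}$. Choose $x\in(0,1)$ with $J<xH(\rho)<q$.

Take a set $V$ of $xN$ players. Freeze the others, with a fraction $\rho$ playing $+1$. Let $\mathcal X$ be the set of completions in which a fraction $\rho$ of $V$ plays $+1$. Query each entry $(i,\tau)$ that agrees with the frozen strategies and for which $|\partial i\cap V|$ and the number of plus signs of $\tau$ in $V$ are within $K^{2/3}$ of $xK$ and $x\rho K$, respectively. This costs at most $e^{K(xH(\rho)+o_K(1))}\le e^{qK}$.

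By (G1), every profile in $\mathcal X$ has at most $8K^{-1/3}N$ unread entries. We can thus output a profile whose type is within $\Delta+o_K(1)$ of $\nu$, where $\Delta$ is the smallest such distance over $\mathcal X$.

Let $Y$ count the profiles in $\mathcal X$ of type $\nu$, rounded to an attainable type. Then $\E Y=e^{N(xH(\rho)-J)+o(N)}$. Two profiles that differ in at least $\eta N$ places share at most $4N/(\eta K)$ entries, by (G1) applied to the set where they differ. Treating close and distant pairs separately gives
\[
\frac{\E Y^2}{(\E Y)^2}\le\frac{e^{NH(\eta)}}{\E Y}+\mu_0^{-4N/(\eta K)}=e^{No_K(1)} .
\]
Hence $\Delta=O(1/N)$ with probability at least $e^{-No_K(1)}$. Replacing one player's whole table changes $\Delta$ by at most $2/N$. The lower tail bound now forces $\E\Delta=o_K(1)$, and the upper tail bound gives $P_0(\Delta>\delta/2)\le e^{-N\delta^2/32}$. \hfill$\square$

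\textbf{On Theorem (2)}: For (a), let the cells record which strategies satisfy the player. Each strategy is acceptable on an area $p$, so the type of an $\epsilon$-Nash equilibrium has $J\ge\ln(1/p)=q_\epsilon$. Apply Theorem (1)(a) with $\delta<q_\epsilon-q$.

For (b), if $q\ge\ln2$ we read everything. We may therefore assume $q_\epsilon<q<\ln2$, so that $1/2<p<1$. Choose $x\in(0,1)$, a small $\theta\in(0,1/8)$ with $x+2\theta<1$, and $\alpha\in(1,2)$ such that
\begin{equation}\label{param}
\alpha/p<2^{x-2\theta},\qquad (x+\theta)\ln2+H(4\theta)<q .
\end{equation}
Below, $c_1$ and $c_2$ are positive constants independent of $K$.

\emph{The first round.} There are disjoint sets $V,V_0$ such that for every $i$
\[
\big||\partial i\cap V|-xK\big|<\theta K,\qquad \theta K<|\partial i\cap V_0|<3\theta K .
\]
Indeed, put each player independently in $V$ with probability $x$ and in $V_0$ with probability $2\theta$. The condition at $i$ fails with probability at most $4e^{-2\theta^2K}$ and shares variables with at most $K^2$ others, so the local lemma applies.

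A \emph{block} of table $i$ is the set of its entries with given strategies on $\partial i\setminus V$. We read every block having at most $4\theta K$ minus signs on $\partial i\setminus V$. By (\ref{param}) this costs at most $e^{qK}/2$.

A \emph{face} of player $i$ is a subcube of $\{-1,+1\}^{\bd i}$ whose entries lie in one of these blocks, and whose free coordinates form a set $\Gamma\subseteq\bd i\cap V$ of size $r\ge(x-2\theta)K$. On a face put $u=I_i/p$, viewed as a function on $\{-1,+1\}^\Gamma$. Define
\[
\hat u(T)=\E_\tau\, u(\tau)\prod_{j\in T}\tau_j,\qquad C_u(z)=\E_\tau\,u(\tau)u(\tau z),
\]
where $\tau$ is uniform and $\tau z$ is the coordinatewise product.

With random payoffs, the mean of $\hat u(T)$ is $1$ for $T=\emptyset$ and $0$ otherwise. The mean of $C_u(z)$ is $1$ whenever $z$ flips a neighbor of $i$. There are at most two other values of $z$. The mean is $1/p$ if $z$ flips nothing, and $(2p-1)/p^2=1-(1/p-1)^2$ if it flips only $i$. Both are within $1/p-1$ of $1$.

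Call $i$ \emph{good} if, on each of her faces, all $\hat u(T)$ and $C_u(z)$ are within $2^{-r/4}$ of these means. Each statistic depends on at most $2^r$ entries, and one entry changes it by at most $16\cdot2^{-r}$. Given $\us^*$, the entries are independent and only one per table has a modified law. Thus each condition fails with probability $\exp(-\Omega(2^{r/2}))$, while there are only $e^{O(K)}$ conditions. Players are therefore bad independently, with probability at most $8^{-K}$ each. With high probability the set $B$ of bad players has size at most $4^{-K}N$. Otherwise the algorithm gives up.

\emph{The second round.} Start from $B'=B$. As long as some $i\notin B'$ has $|\bd i\cap\bd B'|>\theta K$, add the first such player to $B'$. If $|B'|$ reached $2|B|>0$, we would have $|\bd B'|\le(K+1-\theta K/2)|B'|$, contradicting (G3). Hence $|B'|\le2|B|$. We read the complete tables of $B'$, which takes fewer than $N$ queries. Finally we search for an equilibrium among the profiles whose entries have all been read. It remains to prove that there is one.

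\emph{A family of candidates.} Condition on $\us^*$ and $B$, and put $U=\bd B'$. Consider profiles that equal $\us^*$ on $U$, equal $-\us^*$ on $V_0\setminus U$, are free on $V\setminus U$, and equal $+1$ elsewhere. They satisfy every player in $B'$. For $i\notin B'$ we have $|\bd i\cap U|\le\theta K$, so their restrictions to $\bd i$ form a face, with free set $\Gamma_i=(\bd i\cap V)\setminus U$. In particular, all entries of these profiles have been read.

Each $i\notin B'$ has a neighbor in $V_0\setminus U$. The block containing her face therefore does not contain the entry used by $\us^*$. Reversing any coordinates of $\Gamma_i$ throughout this block preserves the law of the table; reversing $i$ itself means swapping the two payoffs. It also preserves goodness, because it permutes the faces of the block, leaves $C_u$ unchanged and changes only the signs of the $\hat u(T)$ with $T\ne\emptyset$. The tables are conditionally independent. We may thus fix arbitrary good tables, apply independent uniform reversals $s_i\in\{-1,+1\}^{\Gamma_i}$, and use only the randomness of the $s_i$.

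\emph{Weights.} Put $d=4\sqrt K$. On the face of each $i\notin B'$ we construct a function $f=f_i$ that vanishes where $I_i=0$ and obeys
\begin{equation}\label{weights}
\hat f(\emptyset)=1,\qquad \hat f(T)=0\quad(1\le|T|\le d),\qquad \|f-u\|_2\le2^{-r/5}.
\end{equation}
Here the norm is taken with respect to the uniform probability measure. Set $f=u\phi$, where $\phi$ is a multilinear polynomial of degree at most $d$. The first two conditions are a linear system for the $n_d=e^{o(K)}$ coefficients of $\phi$, with matrix $\hat u(T\triangle T')$. By goodness this matrix is within $n_d2^{-r/4}$ of the identity in operator norm. So it is invertible and $\|\phi-1\|_2\le2n_d2^{-r/4}$. As $u\le2$, the third condition follows.

Let
\[
g_i(z)=C_{f_i}(z)-1=\sum_{|T|>d}\hat f_i(T)^2\prod_{j\in T}z_j .
\]
By (\ref{weights}) and Cauchy--Schwarz, $|C_f-C_u|\le5\cdot2^{-r/5}$. Hence $|g_i|\le2^{-c_1K}$ except at no more than two points, where $|g_i|\le1/p-1+2^{-c_1K}$.

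\emph{The second moment.} Averaging over the free strategies, define
\[
Z=\E_{\us}\prod_{i\notin B'}f_i(s_i\sigma_{\Gamma_i}).
\]
If $Z\ne0$, some candidate is an equilibrium. Averaging over the reversals gives $\E Z=1$ and
\begin{equation}\label{var}
\E Z^2-1=\sum_{S\ne\emptyset}\E_z\prod_{i\in S}g_i(z_{\Gamma_i}),
\end{equation}
where $S$ runs over sets disjoint from $B'$ and $z$ is uniform on $\{-1,+1\}^{V\setminus U}$.

Suppose $|S|\le N/K^3$. By (G3), the number of players lying in exactly one of the sets $\bd i$, $i\in S$, is at least $2|\bd S|-(K+1)|S|\ge(K+1-d)|S|$. Thus some $\bd i$ shares at most $d$ players with the other sets. Each monomial of this $g_i$ contains a variable that occurs in no other factor. The term of $S$ in (\ref{var}) is therefore zero.

The remaining terms sum in absolute value to at most $\alpha^{-N/K^3}\,\E_z\prod_i(1+\alpha|g_i|)$. At the exceptional points $1+\alpha|g_i|\le\alpha/p$ for large $K$. By (\ref{param}),
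\[
\E_z(1+\alpha|g_i|)^{K+1}\le(1+2^{1-c_1K})^{K+1}+2^{1-r}(\alpha/p)^{K+1}\le1+2^{-c_2K}.
\]
Each variable enters at most $K+1$ factors, so Finner's inequality gives
\[
\Pr(Z=0)\le\E Z^2-1\le\exp\left[-N\left(K^{-3}\ln\alpha-2^{-c_2K}\right)\right].
\]
For large $K$ this tends to zero. \hfill$\square$

\textbf{On Theorem (3)}: After decreasing $\gamma$, we may assume that the budget includes the final reading of the output and is used completely. Put $k=(1-\gamma/2)N$. We first show that the algorithm is very unlikely to read $k$ entries of the hidden solution, and then deduce that it finds no equilibrium at all.

\emph{A comparison inequality.} Let $R$ be a possibly empty set of players at mutual distances at least $5$, and put $W=\bd R$. Let $P_R$ be the law in which the swaps are made only for players in $R$. We claim that, for any event $\mathcal E$ determined by $\sigma^*_W$ and the first $t$ answers,
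\begin{equation}\label{comp}
P\big(\mathcal E,\ n_t(\us^*)\le k\big)^2\le P_R(\mathcal E)\,\big(2^{N/K^6}+N\big).
\end{equation}

Let $L'_t$ be the product (\ref{L}) restricted to $i\notin R$. Let $Y$ be the average of $L'_t(\us)\mathbf 1[n_t(\us)\le k]$ over profiles that agree with $\us^*$ on $W$. Under $P_R$ the hidden strategies outside $W$ are independent of the answers and of $\sigma_W^*$. The probability on the left of (\ref{comp}) therefore equals $\E_R[\mathbf 1_{\mathcal E}Y]$. By Cauchy--Schwarz it suffices to bound $\E_RY^2$.

Fix $\sigma^*_W$ and two such profiles $\us,\us'$. Let $a$ be the number of $i\notin R$ with $\sigma_{\partial i}=\sigma'_{\partial i}$, and let $a_t$ count those common entries that have been read by time $t$. Reading an entry outside $R$ used by just one profile multiplies $L'_t(\us)L'_t(\us')$ by a factor of conditional mean $1$. For a common entry the mean is $2$ or $0$. Hence $2^{-a_t}L'_t(\us)L'_t(\us')$ is a supermartingale. Since $a_t\le\min\{a,n_t(\us)\}$, we get
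\[
\E_RY^2\le\E\,2^{\min\{a,k\}},
\]
where the two profiles agree on $W$ and are independent and uniform outside it.

By (G2) and the separation of $R$, a player outside $R$ has at most three neighbors in $W$. Let $S$ be a set of $zN$ such players. At least $(K-3)zN$ pairs $(i,v)$ have $i\in S$ and $v\in\partial i\setminus W$, while (G1) gives $\sum_v|\partial v\cap S|^2\le NK^2z(z+4/K)$. By Cauchy--Schwarz,
\[
|\partial S\setminus W|\ge N\psi(z),\qquad \psi(z)=\left(1-\frac3K\right)^2\frac{z}{z+4/K}.
\]
It follows that $\Pr(a\ge zN)\le(e/z)^{zN}2^{-N\psi(z)}$.

For $K^{-6}\le z\le K^{-1/2}$ we have $\psi(z)/z\ge\sqrt K/2$, so this bound is at most $2^{-zN}$. At $z=K^{-1/2}$ it equals $2^{-N(1-o_K(1))}$, which is at most $2^{-k}$. Consequently $\Pr(a\ge s)\le2^{-s}$ for all $N/K^6\le s\le k$. Summing over $s$ proves (\ref{comp}).

\emph{The hidden entries.} Greedy coloring divides the players into at most $K^4$ nonempty sets $R$ of the above kind. Fix $t$, let $A_i$ be the set of patterns read in table $i$ by time $t$, and put
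\[
X_R=\sum_{i\in R}\left(\mathbf 1[\sigma^*_{\partial i}\in A_i]-2^{-K}|A_i|\right).
\]
The sets $\bd i$, $i\in R$, are disjoint. Also, the factor $2\cdot\mathbf 1[\sigma^*_i\text{ is the best response}]$ has average $1$ over $\sigma_i^*$. Under $P_R$ the patterns $\sigma^*_{\partial i}$, $i\in R$, are therefore uniform, independent of each other, and independent of all the tables. Bounded differences gives
\begin{equation}\label{excess}
P_R\left(X_R\ge\frac{\gamma\sqrt{|R|N}}{2K^2}\right)\le e^{-\gamma^2N/(2K^4)}.
\end{equation}

If $n_t(\us^*)=k$, then $\sum_RX_R=k-t2^{-K}\ge\gamma N/2$. Since $\sum_R\sqrt{|R|N}\le K^2N$, one of the events in (\ref{excess}) occurs. Apply (\ref{comp}) and sum over $R$ and $t$. For large $K$ and then large $N$,
\begin{equation}\label{hits}
P(n(\us^*)\ge k)\le N2^KK^4\left[e^{-\gamma^2N/(2K^4)}\big(2^{N/K^6}+N\big)\right]^{1/2}\le e^{-N/K^5}.
\end{equation}

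\emph{Other equilibria.} Let $\mathcal S$ be the event that the output is an exact equilibrium, and let $L$ be the final value of (\ref{L}). On $\mathcal S$ the output has $n=N$ and $L=2^N$. Thus
\[
P_0(\mathcal S)\le\E_0\Big[2^{-N}\sum_{\us}L(\us)\mathbf 1[n(\us)=N]\Big]=P(n(\us^*)=N)\le e^{-N/K^5}.
\]
Finally, (\ref{hits}) and (\ref{comp}) with $R=\emptyset$ give
\[
P(\mathcal S)\le e^{-N/K^5}+\left[e^{-N/K^5}\big(2^{N/K^6}+N\big)\right]^{1/2},
\]
which tends to zero. \hfill$\square$

\textbf{On Theorem (4)}: The difference $D$ of two independent uniform payoffs has density $1-|D|$ on $[-1,1]$. Put $\rho=(1+m)/2$ and $b(m)=\Pr(D\ge-2hm)$. For $h\le0$, the equation $b(m)=\rho$ has only the solution $m=0$. For $0<h<1/2$ it reads
\[
m=4hm-4h^2m|m| .
\]
Its solutions are $0$ and, when $h>1/4$, also $\pm m_0$. Since $(1-m_0)/2=(1-2h)^2/(8h^2)$, the smallest value of $H(\rho)$ over the solutions is $q^*(h)$ for every $h<1/2$.

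(a) Here necessarily $h<1/2$. Take the cells $\{j\delta\le D<(j+1)\delta\}$, with $1/\delta$ an integer. We claim that for small $\delta$ and large $N$, no profile with at most $\delta N$ unsatisfied players obeys $J\le\min\{q,H(\rho)\}+\delta$. Theorem (1)(a) then gives the result with $\gamma=\delta$.

Suppose such profiles exist along a sequence $\delta\to0$, with $N>4|h|/\delta$. Let $y$ be the multiple of $\delta$ nearest to $-2hm$, and let $w$ be the fraction of players with $D_i\in[y-\delta,y+\delta)$. This strip has area at most $2\delta$, so $w\ln(1/(2\delta))-\ln2\le J$. Hence $w\to0$. By (\ref{glob}), a satisfied player outside the strip plays $+1$ exactly when $D_i\ge y$.

Merge the cells into $\{D\ge y\}$ and $\{D<y\}$, which cannot increase $J$. Pass to a subsequence on which $m$ converges. Lower semicontinuity of relative entropy gives, in the limit,
\[
-\rho\ln b(m)-(1-\rho)\ln(1-b(m))\le\min\{q,H(\rho)\}.
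\]
The left side is at least $H(\rho)$, with equality only if $b(m)=\rho$. So $m$ solves this equation and $q\ge H(\rho)\ge q^*(h)$, a contradiction.

(b) For $h\ge1/2$ the all-plus profile satisfies all but $o(N)$ players with high probability, and no query is needed. For $h<1/2$, choose a solution $m$ with $H(\rho)=q^*(h)$. Cut the square into cells along the lines $D+2hm=0$ and $D+2hm=\pm\gamma/4$. Put $\nu(s,c)=\mu(c)$ if $s$ is the sign of $D+2hm$ on $c$, and $\nu(s,c)=0$ otherwise. Then $\nu(+1)=\rho$ and $J(\nu)=H(\rho)=q^*(h)$.

By Theorem (1)(b), at cost $e^{q^*(h)K}$ we find a profile whose type is within $\delta$ of $\nu$. Its magnetization is within $\delta$ of $m$. The two middle cells have total area at most $\gamma/2$, so all but $(\gamma/2+\delta)N$ players have $\sigma_i(D_i+2hm)\ge\gamma/4$. If $\delta<\gamma/2$ and $2|h|\delta<\gamma/8$, these players obey (\ref{glob}) at the actual magnetization for large $N$. \hfill$\square$

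\end{document}
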